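# An Inverse Theorem for Partitioning the Generators of Circulant Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

By the Marcus–Spielman–Srivastava theorem, every set of edges in a circulant graph of degree $k$ can be split into two parts whose Laplacians differ by at most $O(1/\sqrt k)$ times the Laplacian of the graph. Gavva and Zhang studied when this error can be reached by splitting the *generators*. They showed that it can for arithmetic progressions and cannot for certain lacunary sets.

We characterize the generating sets for which every subset, or a typical subset, can be split this well. The characterization holds in all finite abelian groups, up to polynomial losses and $\epsilon k$ exceptional generators. Error $W/\sqrt k$ forces all but $\epsilon k$ generators into $D$ convex coset progressions of rank at most $D$ and size at most $2^Dk$, where $D=\mathrm{poly}(W/\epsilon)$. Conversely, such a cover gives error $\mathrm{poly}(D/\epsilon)/\sqrt k$ once $\epsilon k$ generators are deleted. A single good partition does not force this structure.

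We also prove a lower bound in terms of additive energy, and give a $\mathrm{poly}(k)$-time algorithm, in any finite group, for generators that are products of three generators in $\Omega(k^2)$ ways. Finally, we prove an approximate inverse to Spencer's theorem for bounded matrices with $k$ columns and hereditary discrepancy $O(\sqrt k)$.

## 1 Introduction

The solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava (MSS) has the following consequence for graphs.

**Theorem 1.1** ([MSS15]; see [KLS20] for this form). *Let $X$ be a graph whose edges all have effective resistance at most $\alpha$. Every set $E$ of edges of $X$ has a partition $E_1\cup E_2$ whose Laplacians satisfy*
$$-O(\sqrt\alpha)\,L_X\preccurlyeq L_{E_1}-L_{E_2}\preccurlyeq O(\sqrt\alpha)\,L_X .$$

In an abelian Cayley graph of degree $k$ we always have $\alpha\le 16/k$ (Fact 2.1), so the error is $O(1/\sqrt k)$. However, the two parts need not be Cayley graphs, and writing them down may take space proportional to the order of the group. A partition of the generators has neither drawback.

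Gavva and Zhang [GZ25] studied such partitions for circulant graphs. They reached error $O(1/\sqrt k)$ when the generators form an arithmetic progression. They also proved a lower bound $\Omega(\sqrt{(\log k)/k})$ for generators that grow superexponentially. Their results suggest that additive structure decides the question, but nearly all generating sets lie between these two cases. We prove a version of this dichotomy for every generating set.

### 1.1 Our Results

Let $G$ be a finite group, abelian unless stated otherwise. Circulant graphs are the case $G=\mathbb Z_n$. Let $S\subseteq G\setminus\{0\}$ be symmetric, meaning $S=-S$, and let $k=|S|$. For symmetric $B\subseteq S$, write $L_B$ for the Laplacian of the Cayley graph $X(G,B)$.

Let $\operatorname{err}_S(B)$ be the least $\eta$ for which $B$ has a partition into symmetric sets $B_1,B_2$ with
$$-\eta L_S\preccurlyeq L_{B_1}-L_{B_2}\preccurlyeq \eta L_S .$$
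Theorem 1.1 applies to every set of edges. The corresponding quantity for a symmetric set $A\subseteq S$ of generators is the *hereditary error*
$$\operatorname{her}_S(A)=\max\{\operatorname{err}_S(B): B\subseteq A\text{ symmetric}\}.$$

A *progression of rank $d$* is a centred convex coset progression $H+\phi(K\cap\mathbb Z^d)$. Here $H\le G$ is a subgroup, $K\subset\mathbb R^d$ is a symmetric convex body, and $\phi:\mathbb Z^d\to G$ is a homomorphism. A subset of $S$ is *$D$-structured* if it is covered by at most $D$ progressions, each of rank at most $D$ and size at most $2^Dk$. For example, $S=\pm\{a+b,\dots,a+\ell b\}$ is $O(1)$-structured.

Our main result says that small hereditary error and structure are equivalent, up to a small exceptional set.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $G$ be finite abelian, let $A\subseteq S$ be symmetric, and let $0<\epsilon\le1/2$.*

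*(a) Let $W\ge1$. Suppose $\operatorname{her}_S(A)\le W/\sqrt k$, or only that $\operatorname{err}_S(B)\le W/\sqrt k$ for at least a $2^{-\epsilon k/4}$ fraction of the symmetric sets $B\subseteq A$. Then $A$ becomes $(W/\epsilon)^C$-structured after at most $\epsilon k$ elements are deleted.*

*(b) Let $D\ge1$. If $A$ is $D$-structured, there is a symmetric $A'\subseteq A$ with $|A\setminus A'|\le\epsilon k$ and $\operatorname{her}_S(A')\le (D/\epsilon)^C/\sqrt k$.*

No bound depends on $|G|$. Appendix B gives three circulant examples that explain the form of the statement:

- One good partition of $S$ does not imply structure.
- Part (b) fails without the deletion.
- Part (a) can require $\Omega(W^2)$ progressions.

Our second result is an explicit lower bound. The *additive energy* $\mathcal E(A)$ is the number of solutions of $a_1+a_2=a_3+a_4$ in $A$. It is at most $|A|^3$.

**Theorem 1.3.** *There is an absolute constant $c>0$ with the following property. Let $G$ be finite abelian and let $A\subseteq S$ be symmetric and nonempty. With probability at least $1-2^{-|A|/4}$, a uniformly random symmetric $B\subseteq A$ satisfies*
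$$\operatorname{err}_S(B)\ge \frac ck\sqrt{|A|\log\frac{2|A|^3}{\mathcal E(A)}} .$$
*In particular, $\operatorname{her}_S(S)\ge c\sqrt{\log(2k^3/\mathcal E(S))/k}$.*

Since $L_B\preccurlyeq L_S$, the bound also holds when the error is measured against $L_B$ itself, as in [GZ25].

The bound is tight for pseudorandom sets. Suppose $|G|=n$, the spectral gap is $\Omega(k)$, and $\mathcal E(S)\le k^3(k/n)^{\Omega(1)}$. Then Spencer's theorem gives a matching upper bound, so $\operatorname{her}_S(S)=\Theta(\sqrt{\log(2n/k)/k})$.

It also applies to sets that are far from lacunary. Take $G=\mathbb Z_n$ with $n>4N$. For the primes up to $N$ and their negatives, the classical estimate $\mathcal E(S)=O(k^3/\log k)$ gives hereditary error $\Omega(\sqrt{(\log\log k)/k})$. For the squares up to $N$ and their negatives, $\mathcal E(S)=O(k^2\log k)$ gives $\Omega(\sqrt{(\log k)/k})$.

Our third result is an algorithm that does not need to find the progressions. Call $s\in S$ *$\delta$-popular* if it is a sum (in a nonabelian group, a product) of an ordered triple from $S$ in at least $\delta k^2$ ways.

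**Theorem 1.4.** *Let $G$ be any finite group, and let $B\subseteq S$ be a symmetric set of $\delta$-popular generators. A randomized algorithm finds a partition of $B$ with error $O(\delta^{-5/2}/\sqrt k)$, using $\mathrm{poly}(k)$ group operations and $\mathrm{poly}(k)$ further time.*

For an arithmetic progression and its negative, every generator is $\frac18$-popular. For a product of $d$ such sets, every generator is $8^{-d}$-popular. So Theorem 1.4 recovers the bounds of [GZ25] for progressions and their tensor products. In abelian groups, popularity is also necessary.

**Corollary 1.5.** *Let $G$ be finite abelian, $W\ge1$ and $0<\epsilon\le1/2$. If $\operatorname{her}_S(S)\le W/\sqrt k$, then all but $\epsilon k$ generators are $e^{-O(W^2/\epsilon)}$-popular. Hence the algorithm partitions all but $\epsilon k$ generators with error $e^{O(W^2/\epsilon)}/\sqrt k$.*

Finally, we drop the group. The *hereditary discrepancy* of a matrix is the least $h$ such that every set of its columns has a signed sum of $\ell_\infty$ norm at most $h$. With $k$ columns, the partial colouring method [Spe85, LM15] can handle $O(k)$ approximate constraints together with $\epsilon k$ exact ones. We show that these two mechanisms account for every bounded matrix of hereditary discrepancy $O(\sqrt k)$, up to a small Euclidean error.

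**Theorem 1.6.** *There is an absolute constant $C$ with the following property. Let $W\ge1$, $0<\epsilon\le1/2$ and $D=(W/\epsilon)^C$. Suppose a matrix with any number of rows $a\in[-1,1]^k$ has hereditary discrepancy at most $W\sqrt k$. Then there are a subspace $U$ of dimension at most $\epsilon k$ and at most $2^Dk$ unit vectors $\varphi_j$ such that every $a/\sqrt k$ is within Euclidean distance $\epsilon$ of*
$$U+D\cdot\operatorname{conv}\{0,\pm\varphi_1,\pm\varphi_2,\dots\}.$$

### 1.2 Our Approaches

**From structure to partitions.** Spencer's theorem controls absolute errors, whereas we need an error relative to eigenvalues that may be tiny. Bernstein's inequality converts the first kind into the second, provided no generator carries too large a share of an eigenvalue. Inside a progression few generators do so, and $O_D(k)$ characters control all the others.

**From partitions to structure.** If many subsets can be partitioned, the good partial signings have large Gaussian width. We test them against the hyperbolic sine of a Gaussian field indexed by the characters. The linear part of this test function detects the width, and only the nonlinear part can cancel it. This forces the adjacency matrix to have many large eigenvalues. A Freiman-type theorem in the dual group then produces a progression that contains many generators.

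### 1.3 Related Works

**Kadison–Singer and Cayley sparsifiers.** Edge partitions as in Theorem 1.1 can now be found in time polynomial in the size of the graph [EJ26, Kat26a]. The higher-rank theorem [Kat26b] applies to generators, but loses the square root of the logarithm of the rank, and here the rank is of order $|G|$. Cayley sparsifiers [HLM+26, BKLM26, BKMT26] allow weights, and their bounds also involve $\log|G|$.

**Discrepancy minimization.** For bounded matrices with $k$ columns, the determinant bound [LSV86] and the factorization bound [MNT20] are $O(\sqrt k)$. They therefore cannot prove Theorem 1.3. Closest in spirit to Section 4 are the recent sharp lower bounds for boxes and the Brownian sheet [Wei26, Wen26, Lei26, BNU26], which also gain a square root of a logarithm by probabilistic arguments. Our test function is the odd part of the normalized exponential from Gaussian multiplicative chaos [Kah85].

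Our algorithm calls the matrix Spencer theorem from the preprint [AS26]; see [BB26] for signings of a whole group. Theorems 1.2, 1.3 and 1.6 do not use it.

**Trigonometric series and inverse theorems.** Marcus and Pisier [MP81] determined the uniform norm of a trigonometric sum with random signs. Our question concerns the best signs. Bloom and Green [BG26] derive additive structure from a different hypothesis, a small $L^1$ norm. We rely on Sanders's bounds in Freiman's theorem [San12, San13] and on the idea of Chang's lemma [Cha02]. We know of no earlier inverse theorem for generator partitions or for Spencer's bound.

**Organization of the paper.** Section 2 collects notation and cited results. Section 3 proves Theorems 1.4 and 1.2(b). Section 4 proves Theorem 1.3 and Corollary 1.5. Sections 5 and 6 prove Theorems 1.2(a) and 1.6.

## 2 Preliminaries

The letter $c$ denotes positive absolute constants, $|v|$ is the Euclidean norm, and $g$ is a standard Gaussian vector. We write $jM$ for the $j$-fold sumset of $M$. The Facts in this section are proved in Appendix A.

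### 2.1 Abelian Cayley Graphs

Let $n=|G|$. The characters $\chi\in\widehat G$ diagonalize every $L_B$. The eigenvalue of $L_S$ at $\chi$ is $\lambda(\chi)=\sum_{s\in S}(1-\operatorname{Re}\chi(s))$.

Put $\hat f(\chi)=\sum_x f(x)\chi(x)$. For nonempty symmetric $A$, put $\kappa_A=\hat 1_A/|A|$, which takes values in $[-1,1]$. For a uniformly random character, orthogonality gives
$$\mathbb E\,\kappa_A^2=1/|A|,\qquad \mathbb E\,\kappa_A^4=\mathcal E(A)/|A|^4. \tag{1}$$

A *signing* is an even function $z:S\to\{0,\pm1\}$. It encodes a partition of its support. The partition has error at most $\eta$ exactly when $|\sum_s z(s)-\hat z(\chi)|\le\eta\lambda(\chi)$ for all $\chi$. Averaging this over $\chi$ gives $|\sum_sz(s)|\le\eta k$. Since $\lambda\le 2k$,
$$z\text{ has error at most }\eta\quad\Longrightarrow\quad\|\hat z\|_\infty\le3\eta k. \tag{2}$$

**Fact 2.1.** *If $G$ is abelian, every edge of $X(G,S)$ has effective resistance at most $16/k$.*

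### 2.2 Progressions

**Fact 2.2.** *A progression $M$ of rank $d$ satisfies $|jM|\le(4j+1)^d|M|$ for all $j\ge1$.*

**Theorem 2.3** ([San13, Theorem 2.7]). *Let $d\ge2$. If a finite nonempty subset $P$ of an abelian group satisfies $|jP|\le j^d|P|$ for all $j\ge1$, then $P-P$ lies in a progression of rank $O(d\log^2d)$ and size at most $e^{O(d\log^2d)}|P|$.*

A *proper box progression of rank $d$* is a set
$$\Big\{h+\sum_{i\le d}\ell_i\chi_i:\ h\in H,\ |\ell_i|\le N_i\Big\},$$
where $H$ is a subgroup, the $N_i$ are positive integers, and all the displayed sums are distinct. The next fact combines [San12] with the Balog–Szemerédi–Gowers theorem.

**Fact 2.4.** *Let $\Gamma$ be a finite nonempty subset of an abelian group with $\mathcal E(\Gamma)\ge e^{-t}|\Gamma|^3$, where $t\ge2$. There is a proper box progression $Q$ of rank $O(t^7)$ and size at least $e^{-O(t^7)}|\Gamma|$ such that some translate of $Q$ contains at least $e^{-O(t)}|Q|$ elements of $\Gamma$.*

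### 2.3 Tools from Discrepancy and Analysis

We use the following known results.

- **Spencer** [Spe85]. If $m\ge k$, a matrix with $m$ rows, at most $k$ columns and entries in $[-1,1]$ has a signed column sum of $\ell_\infty$ norm $O(\sqrt{k\log(2m/k)})$.
- **Matrix Spencer** [AS26]. Given $N$ symmetric $N\times N$ matrices of norm at most 1, one can efficiently find signs for which their signed sum has norm $O(\sqrt N)$.
- **Sparsification** [BSS12]. If $\sum_iv_iv_i^\top=I$ in $\mathbb R^N$, there are weights $w_i\ge0$, at most $4N$ of them nonzero, with $I\preccurlyeq\sum_iw_iv_iv_i^\top\preccurlyeq9I$.
- **Restricted invertibility** (Bourgain–Tzafriri, in the form of [SS12]). If $\Pi$ is an orthogonal projection of rank $\ell\ge1$ in $\mathbb R^k$, there is a set $\sigma$ of at least $\ell/8$ coordinates such that $|\Pi z|^2\ge\ell|z|^2/(4k)$ for all $z$ supported on $\sigma$.
- **Sudakov's inequality** [LT91]. If $y_1,\dots,y_t$ are pairwise at distance at least $\Delta$, then $\mathbb E\max_i\langle y_i,g\rangle\ge c\Delta\sqrt{\log t}$.
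- **Bernstein's inequality.** A finite exponential sum $f$ with real frequencies in $[-\tau,\tau]$ satisfies $\sup_{\mathbb R}|f'|\le\tau\sup_{\mathbb R}|f|$.

**Fact 2.5.** *Let $0<\epsilon\le1$. A subset of $\{0,\pm1\}^N$ of size at least $2^{\epsilon N}$ contains at least $2^{\epsilon N/2}$ points that are pairwise at distance at least $c\epsilon\sqrt N$.*

## 3 Partitioning Cayley Graphs Whose Generators Are Structured

### 3.1 An Efficient Algorithm for Popular Generators

We transfer the problem to an auxiliary graph with $O(k/\delta)$ vertices. In this subsection the group is written multiplicatively.

*Proof of Theorem 1.4.* Let $r(y)\le k$ be the number of ways to write $y$ as a product of two elements of $S$. Put $T=\{y:r(y)\ge\delta k/2\}$, so that $|T|\le2k/\delta$.

For $s\in B$, popularity says that $\sum_{x\in S}r(xs)\ge\delta k^2$. The terms with $xs\notin T$ contribute at most $\delta k^2/2$. Hence
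$$\{(x,xs):x\in S,\ xs\in T\}$$
is a matching with at least $\delta k/2$ edges on the disjoint union $V=S\sqcup T$. Let $\mathcal L_s$ be its Laplacian divided by its number of edges. Then $\|\mathcal L_s\|\le4/(\delta k)$.

Form one matrix $\sum_{t\in\{s,s^{-1}\}}\mathcal L_t$ for each inverse pair in $B$, and pad the list with zero matrices to length $|V|\le3k/\delta$. Matrix Spencer gives a signing $z$ with support $B$ and
$$\Big\|\sum_{s\in B}z(s)\mathcal L_s\Big\|=O(\delta^{-3/2}k^{-1/2}). \tag{3}$$
Since also $|V|\le k+k^2$, the cost is polynomial in $k$.

It remains to bound the error. Let $\pi$ be the regular representation and fix $u\in\mathbb R^G$. Put $b(x)=\pi(x)u-u$, $\psi(x)=|b(x)|^2$ and $\Psi=\sum_{s\in S}\psi(s)$. For every symmetric $B'$ we have $2u^\top L_{B'}u=\sum_{s\in B'}\psi(s)$.

Let $\mathcal G$ be the Gram matrix of $(b(x))_{x\in V}$. Since $|b(x)-b(xs)|^2=\psi(s)$, we have $\operatorname{tr}(\mathcal L_s\mathcal G)=\psi(s)$. The inequality $\psi(xx')\le2\psi(x)+2\psi(x')$ gives $\sum_yr(y)\psi(y)\le4k\Psi$. Therefore
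$$\operatorname{tr}\mathcal G=\Psi+\sum_{y\in T}\psi(y)\le9\Psi/\delta .$$
As $\mathcal G$ is positive semidefinite, (3) yields $|\sum_sz(s)\psi(s)|\le O(\delta^{-5/2}k^{-1/2})\Psi$. This is the required bound. ∎

### 3.2 Generators Covered by Progressions

From now on $G$ is abelian. Call $s\in S$ *$\alpha$-light* if $1-\operatorname{Re}\chi(s)\le\alpha\lambda(\chi)$ for all $\chi$.

Put $\theta_\chi(x)=|\arg\chi(x)|\in[0,\pi]$. This function is even and subadditive in $x$. We also use
$$2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2\qquad(0\le\theta\le\pi). \tag{4}$$

The first lemma turns absolute error into relative error.

**Lemma 3.1.** *A signing $z$ supported on $\alpha$-light generators has error at most $\pi^2\alpha\|\hat z\|_\infty$.*

*Proof.* Fix $\chi$, and let $\tau$ be the maximum of $\theta_\chi$ on the support of $z$. Put $f(t)=\sum_sz(s)\cos(t\theta_\chi(s))$. For integer $t$ we have $f(t)=\hat z(\chi^t)$, so $|f(t)|\le\|\hat z\|_\infty$.

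We claim that $|f(0)-f(1)|\le2\tau^2\|\hat z\|_\infty$. This is immediate if $\tau>1$. If $\tau\le1$, Bernstein's inequality gives $\sup|f|\le\|\hat z\|_\infty+\frac12\sup|f|$, because every real number is within $1/2$ of an integer. Two more applications give $\sup|f''|\le2\tau^2\|\hat z\|_\infty$. The claim follows since $f'(0)=0$.

Finally, $2\tau^2\le\pi^2\alpha\lambda(\chi)$ by (4) and lightness. ∎

Next we show that most generators in a progression are light. Counting subset sums to limit the number of important generators is an idea from Cayley sparsification [HLM+26, BKLM26]. Here the growth of the progression takes the place of $|G|$.

**Lemma 3.2.** *Let $M$ be a progression of rank at most $D$ and size at most $2^Dk$, and let $0<\epsilon\le1/2$. All but $\epsilon k$ elements of $S\cap M$ are $(\Lambda/k)$-light, where $\Lambda=(D/\epsilon)^{O(1)}$.*

*Proof.* Choose an integer $m=(D/\epsilon)^{O(1)}$ with $2^{m-1}\epsilon>(4m+5)^D2^D$, and put $\Lambda=5m(m+1)^2/\epsilon$. Suppose the set $H_0$ of elements of $S\cap M$ that are not $(\Lambda/k)$-light has size greater than $\epsilon k$.

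For $i=1,\dots,m$, choose $s_i\in H_{i-1}$ and $\chi_i$ with $1-\operatorname{Re}\chi_i(s_i)>\Lambda\lambda(\chi_i)/k$. Put
$$H_i=\{t\in H_{i-1}:\ \theta_{\chi_i}(t)<\theta_{\chi_i}(s_i)/(m+1)\}.$$
By (4), each element removed at step $i$ contributes more than a $4\Lambda/(\pi^2(m+1)^2k)$ fraction of $\lambda(\chi_i)$. So each step removes at most $\epsilon k/(2m)$ elements. The process therefore runs for $m$ steps, and $|H_m|>\epsilon k/2$.

The sums $t+\sum_i\sigma_is_i$, with $t\in H_m$ and $\sigma\in\{0,1\}^m$, are distinct. Indeed, suppose two of them coincide, and let $i$ be the first index where their coefficients differ. Then $s_i$ is a signed sum of at most $m+1$ elements of $H_i$, which contradicts the subadditivity of $\theta_{\chi_i}$.

Thus $|(m+1)M|\ge2^{m-1}\epsilon k$, contrary to Fact 2.2 and the choice of $m$. ∎

The last lemma supplies the absolute bound. It derives a discretization of the uniform norm from one of the $L^2$ norm, as in [KKT23].

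**Lemma 3.3.** *Let $M$ be as in Lemma 3.2. Every symmetric $B\subseteq S\cap M$ is the support of a signing with $\|\hat z\|_\infty=O(\sqrt{kD\log2D})$.*

*Proof.* By Fact 2.2, some $1\le j\le O(D\log2D)$ satisfies $|(j+1)M|\le2|jM|$. Put $T=jM$ and $T'=(j+1)M$. Then $|T'|\le e^{O(D\log2D)}k$.

Apply sparsification to the vectors $\chi|_{T'}/\sqrt n$, in the real space of functions on $T'$ satisfying $u(-x)=\overline{u(x)}$. We get weights supported on a set $\Omega$ of at most $4|T'|$ characters, with
$$|u|^2\le\sum_{\chi\in\Omega}w_\chi|\hat u(\chi)|^2\le9|u|^2 .$$
This extends to every complex $u$ on $T'$, by writing $u=u_1+iu_2$ with $u_1,u_2$ in the real space.

Let $z$ be supported on $B$, fix any character $\chi_0$, and take $u=\overline{\chi_0}1_T$. Both $u$ and the convolution $z*u$ are supported on $T'$. Hence
$$|T|\,|\hat z(\chi_0)|=|\widehat{z*u}(\chi_0)|\le\sqrt{|T'|}\,|z*u|\le3\sqrt{|T'||T|}\,\max_{\Omega}|\hat z| .$$
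So $\|\hat z\|_\infty\le3\sqrt2\max_\Omega|\hat z|$. Now apply Spencer's theorem, with one row for each $\chi\in\Omega$ and one column for each pair $\{s,-s\}\subseteq B$. ∎

*Proof of Theorem 1.2(b).* Apply Lemma 3.2, with $\epsilon/D$ in place of $\epsilon$, to each progression in the cover. The set $A'$ of $(\Lambda/k)$-light elements of $A$ is symmetric and misses at most $\epsilon k$ elements of $A$, where $\Lambda=(D/\epsilon)^{O(1)}$.

Split any symmetric $B\subseteq A'$ into at most $D$ symmetric pieces, each inside one progression. Sign each piece by Lemma 3.3. The resulting signing has $\|\hat z\|_\infty=O(D^2\sqrt k)$. By Lemma 3.1 its error is $O(\Lambda D^2/\sqrt k)$. ∎

## 4 A Lower Bound for Partitioning the Generators

### 4.1 A Gaussian Test Function

Put $F(t)=\sinh t-t$. Its power series shows that, for $|t|\le1$ and $q>0$,
$$|F(t)|\le|t|^3,\qquad |F(qt)|\le|t|^3F(q)\le e^q/2. \tag{5}$$

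**Lemma 4.1.** *Let $(v,\varphi)$ be a finitely supported random pair of vectors in a real Euclidean space, with $|\varphi|=1$. Let $(v',\varphi')$ be an independent copy, and put $J=\mathbb E\,v\varphi^\top$. Let $Z$ be a finite nonempty set of vectors such that $|z|^2\le N$ and $|\langle z,v\rangle|\le W$ for all $z\in Z$ and all values of $v$. Then for every $q>0$,*
$$\sqrt q\;\mathbb E_g\max_{z\in Z}\langle z,Jg\rangle\le W+\Big(N\,\mathbb E\big[\langle v,v'\rangle F(q\langle\varphi,\varphi'\rangle)\big]\Big)^{1/2}.$$

*Proof.* Define $h_\varphi(g)=e^{-q/2}\sinh(\sqrt q\langle\varphi,g\rangle)$. The formula $\mathbb E e^{\langle y,g\rangle}=e^{|y|^2/2}$ and Gaussian integration by parts give
$$\mathbb E_g|h_\varphi|\le1,\qquad \mathbb E_g[h_\varphi h_{\varphi'}]=\sinh(q\langle\varphi,\varphi'\rangle),\qquad\mathbb E_g[h_\varphi\langle\varphi',g\rangle]=\sqrt q\langle\varphi,\varphi'\rangle .$$
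The first bound uses $|\sinh|\le\cosh$. It follows that $r_\varphi=h_\varphi-\sqrt q\langle\varphi,g\rangle$ satisfies $\mathbb E_g[r_\varphi r_{\varphi'}]=F(q\langle\varphi,\varphi'\rangle)$.

Put $y(g)=\mathbb E_{v,\varphi}[r_\varphi(g)v]$. For each $g$ and each $z\in Z$,
$$\sqrt q\langle z,Jg\rangle=\mathbb E_{v,\varphi}[h_\varphi(g)\langle z,v\rangle]-\langle z,y(g)\rangle\le W\,\mathbb E_\varphi|h_\varphi(g)|+\sqrt N\,|y(g)| .$$
Maximize over $z$ and average over $g$. The lemma follows from Cauchy–Schwarz and $\mathbb E_g|y(g)|^2=\mathbb E[\langle v,v'\rangle F(q\langle\varphi,\varphi'\rangle)]$. ∎

We now specialize to characters.

**Lemma 4.2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $R\subseteq A\subseteq S$ be nonempty and symmetric, $a=|A|$, and $0<\epsilon\le1$. Let $Z$ be a set of signings supported in $A$, each with $\|\hat z\|_\infty\le W\sqrt a$. If $Z$ has at least $2^{\epsilon a}$ distinct restrictions to $R$, then for every $q>0$,*
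$$c_0\epsilon^{3/2}\sqrt q\le W+\big(a\,\mathbb E[\kappa_AF(q\kappa_R)]\big)^{1/2}.$$

*Proof.* Work in the real space of functions $f:A\to\mathbb C$ with $f(-s)=\overline{f(s)}$, with inner product $\sum_sf(s)\overline{f'(s)}$. For a uniformly random $\chi$, put
$$v=\chi1_A/\sqrt a,\qquad\varphi=\chi1_R/\sqrt{|R|}.$$
Then $|\langle z,v\rangle|\le W$ and $|z|^2\le a$. Also $\langle v,v'\rangle=\kappa_A(\chi\overline{\chi'})$ and $\langle\varphi,\varphi'\rangle=\kappa_R(\chi\overline{\chi'})$, where $\chi\overline{\chi'}$ is again uniform.

Orthogonality gives $\langle z,Jg\rangle=\langle z1_R,g\rangle/\sqrt{a|R|}$. By Fact 2.5 and Sudakov's inequality, $\mathbb E\max_z\langle z1_R,g\rangle\ge c_0\epsilon^{3/2}a$. Since $|R|\le a$, Lemma 4.1 gives the result. ∎

### 4.2 Additive Energy

*Proof of Theorem 1.3.* Put $a=|A|$. The set $A$ has at least $2^{a/2}$ symmetric subsets. Suppose more than a $2^{-a/4}$ fraction of them have error at most $\eta$. By (2), we obtain at least $2^{a/4}$ signings with $\|\hat z\|_\infty\le W\sqrt a$, where $W=3\eta k/\sqrt a$.

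Apply Lemma 4.2 with $R=A$ and $\epsilon=1/4$, and put $c_1=c_0/8$. By (5) and (1),
$$c_1\sqrt q\le W+\big(F(q)\,\mathcal E(A)/a^3\big)^{1/2}\qquad\text{for all }q>0 .$$
First take $q=c_1/2$. Since $F(q)\le q^3$ and $\mathcal E(A)\le a^3$, we get $W\ge(c_1/2)^{3/2}$.

Next take $q=\log(2a^3/\mathcal E(A))$. Since $F(q)\le e^q/2$, we get $c_1\sqrt q\le W+1=O(W)$. Thus $\eta=\Omega(\sqrt{aq}/k)$, which proves the theorem. ∎

*Proof of Corollary 1.5.* The set $R$ of generators that are not $\delta$-popular is symmetric, and $\mathcal E(R)\le|R|\delta k^2$. If $|R|>\epsilon k$, then $|R|^3/\mathcal E(R)\ge\epsilon^2/\delta$. Theorem 1.3 applied to $R$ then gives $W^2\ge c^2\epsilon\log(2\epsilon^2/\delta)$. This is false for $\delta=e^{-CW^2/\epsilon}$ with $C$ large. The last assertion is Theorem 1.4 applied to $S\setminus R$. ∎

## 5 From Good Partitions to Progressions

This section proves Theorem 1.2(a). Applying Freiman's theorem directly to the energy bound would give a number of progressions at least exponential in $W^2$. To get polynomial bounds, we apply it to the characters.

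### 5.1 Many Large Eigenvalues Give a Progression

By (1), we have $|\kappa_R|\ge\rho$ for at most a $1/(\rho^2|R|)$ fraction of the characters. The next lemma treats sets that come within an exponential factor of this bound.

**Lemma 5.1.** *Let $R\subseteq G$ be symmetric, $r=|R|\ge1$, and $0<\rho\le1/2$. Suppose $\Pr_\chi(|\kappa_R|\ge\rho)\ge e^{-1/\rho}/r$. Then at least $\rho r/2$ elements of $R$ lie in one progression of rank $\rho^{-O(1)}$ and size at most $\exp(\rho^{-O(1)})\,r$.*

*Proof.* Write $\widehat G$ additively. For a nonempty set $\Delta$ of characters, put $\mu_\Delta(x)=\mathbb E_{\chi\in\Delta}\chi(x)$.

**Step 1: a progression of characters.** Choose a set $\Gamma$ of at least $e^{-1/\rho}n/(2r)$ characters on which $|\kappa_R|\ge\rho$ and $\kappa_R$ has constant sign. Every nonempty $\Delta\subseteq\Gamma$ satisfies
$$\mathbb E_{s\in R}|\mu_\Delta(s)|\ge|\mathbb E_{\chi\in\Delta}\kappa_R(\chi)|\ge\rho. \tag{6}$$
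In particular,
$$\mathbb E_{\chi,\chi'\in\Gamma}\,\kappa_R(\chi-\chi')=\mathbb E_{s\in R}|\mu_\Gamma(s)|^2\ge\rho^2 .$$
So at least $\rho^2|\Gamma|^2/2$ pairs have their difference in $\{\kappa_R\ge\rho^2/2\}$. By (1), that set has at most $4n/(\rho^4r)$ elements. Cauchy–Schwarz gives
$$\mathcal E(\Gamma)\ge\frac{\rho^8r}{16n}|\Gamma|^4\ge e^{-O(1/\rho)}|\Gamma|^3 .$$

Fact 2.4 now gives a proper box progression $Q=H+\{\sum_{i\le d}\ell_i\chi_i:|\ell_i|\le N_i\}$ in $\widehat G$ and a set $\Delta=\Gamma\cap(\chi_0+Q)$ with
$$d=\rho^{-O(1)},\qquad n/|Q|\le\exp(\rho^{-O(1)})\,r,\qquad|Q|/|\Delta|\le e^{O(1/\rho)}. \tag{7}$$

Let $P=\{x\in G:|\mu_\Delta(x)|\ge\rho/2\}$. Then $0\in P$, and $|P\cap R|\ge\rho r/2$ by (6). We will show that $P$ has polynomial growth.

**Step 2: Bohr sets.** For $t>0$, let $Y(t)$ be the set of $x\in G$ on which all characters of $H$ equal 1 and $\theta_{\chi_i}(x)\le t/N_i$ for $1\le i\le d$. These sets are symmetric, and $jY(t)\subseteq Y(jt)$.

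Since $Q$ is proper, $\mu_Q$ is the product of $\mu_H$ and $d$ normalized geometric sums. The $i$th sum has modulus at most $\min\{1,2/(N_i\theta_{\chi_i}(x))\}$. Hence, for $\gamma>0$,
$$|\mu_Q(x)|\ge\gamma\quad\Longrightarrow\quad x\in Y(2/\gamma). \tag{8}$$

On $Y(1/(d+1))$ we have $|\mu_Q|\ge\cos1>1/2$. Parseval's identity $\sum_x|\mu_Q(x)|^2=n/|Q|$ then bounds the size of this set by $4n/|Q|$.

For general $t$, cut the range of each $\arg\chi_i$ on $Y(t)$ into intervals of length at most $1/((d+1)N_i)$. Two points in the same cell differ by an element of $Y(1/(d+1))$. Therefore
$$|Y(t)|\le\big(2t(d+1)+1\big)^d\cdot4n/|Q|. \tag{9}$$

**Step 3: covering $P$.** This step is a local form of Chang's lemma [Cha02, San12]. Fix an integer $m=O(\rho^{-3})$ larger than $16\rho^{-2}\log(2|Q|/|\Delta|)$. Call a sequence $x_1,\dots,x_\ell\in P$ *independent* if $|\mu_Q(\sum_i\sigma_ix_i)|<3^{-m}$ for every nonzero $\sigma\in\{0,\pm1\}^\ell$.

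Suppose an independent sequence of length $m$ exists. Choose unit complex numbers $\omega_i$ with $\omega_i\mu_\Delta(x_i)\ge\rho/2$, and form the positive function
$$p(\chi)=\prod_{i=1}^m\Big(1+\frac\rho4\operatorname{Re}\big(\omega_i\chi(x_i)\big)\Big).$$
Expanding the product and using independence, we see that $p$ has average at most 2 on $\chi_0+Q$. Its average on $\Delta$ is therefore at most $2|Q|/|\Delta|$. On the other hand, Jensen's inequality and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ give
$$\log\mathbb E_\Delta\,p\ge\mathbb E_\Delta\log p\ge m(\rho^2/8-\rho^2/16)=m\rho^2/16 .$$
This contradicts the choice of $m$.

Take a maximal independent sequence $x_1,\dots,x_\ell$, so that $\ell<m$. Appending any $x\in P$ destroys independence, through a combination in which $x$ has coefficient $\pm1$. By (8),
$$P\subseteq\Big\{\sum_i\sigma_ix_i:\sigma\in\{0,\pm1\}^\ell\Big\}+Y(2\cdot3^m).$$

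**Step 4: conclusion.** By (7) and (9), for every $j\ge1$,
$$|jP|\le(2j+1)^m\,|Y(2j3^m)|\le(2j)^{d'}r,\qquad d'=\rho^{-O(1)} .$$
Since $|P|\ge\rho r/2$, we have $|jP|\le j^{d''}|P|$ for all $j\ge1$, with $d''=2d'+\log_2(2/\rho)$. Also $|P|\le2^{d'}r$. Theorem 2.3 places $P\subseteq P-P$ inside a progression of the required rank and size. ∎

### 5.2 Covering the Generators

We prove a stronger statement, in which the structured part does not depend on $A$.

**Theorem 5.2.** *Let $G$ be finite abelian, $W\ge1$ and $0<\epsilon\le1/2$. There is a symmetric $R\subseteq S$ such that $S\setminus R$ is $(W/\epsilon)^{O(1)}$-structured, and the signings of error at most $W/\sqrt k$ have fewer than $2^{\epsilon k}$ distinct restrictions to $R$.*

*Proof.* Put $q=(4W/(c_0\epsilon^{3/2}))^2$ and $\rho=\epsilon/(4q^3)$. Start with $R=S$.

Suppose the current set $R$ has at least $2^{\epsilon k}$ restrictions, and put $r=|R|$. Then $3^r\ge2^{\epsilon k}$, so $r\ge\epsilon k/2$. By (2), Lemma 4.2 applies with $A=S$ and with $3W$ in place of $W$. As $|\kappa_S|\le1$, it gives
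$$k\,\mathbb E|F(q\kappa_R)|\ge1 .$$
By (5) and (1), the characters with $|\kappa_R|<\rho$ contribute at most $kq^3\rho/r\le1/2$ to the left side. For all other characters, $|F(q\kappa_R)|\le e^q/2$. Hence
$$\Pr(|\kappa_R|\ge\rho)\ge\frac{e^{-q}}k\ge\frac{\epsilon e^{-q}}{2r}\ge\frac{e^{-1/\rho}}r .$$

Lemma 5.1 gives a progression containing at least $\rho\epsilon k/4$ elements of $R$. Remove it from $R$, which stays symmetric, and repeat. The process stops within $4/(\rho\epsilon)$ steps. Since $1/\rho=(W/\epsilon)^{O(1)}$, the number, ranks and sizes of the progressions are as claimed. ∎

*Proof of Theorem 1.2(a).* Take $R$ from Theorem 5.2, with $\epsilon/4$ in place of $\epsilon$. The set $A\cap R$ has at least $2^{|A\cap R|/2}$ symmetric subsets, and each equals $B\cap R$ for equally many symmetric $B\subseteq A$.

So the sets $B$ with $\operatorname{err}_S(B)\le W/\sqrt k$ have at least $2^{|A\cap R|/2-\epsilon k/4}$ distinct intersections with $R$. Distinct intersections give distinct restrictions of signings, so this number is less than $2^{\epsilon k/4}$. Thus $|A\cap R|<\epsilon k$, and $A\setminus R$ is structured. ∎

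## 6 Generalization to Arbitrary Matrices

Without a group, the characters are no longer available as test vectors. We build substitutes by separating rows from the proposed convex set.

*Proof of Theorem 1.6.* Put $q=(3W/(c_2\epsilon^6))^2$, where $c_2\in(0,1]$ is the absolute constant in (11) below, and put $N=\lceil e^qk\rceil$. Choose $C$ so large that $D\ge2q^3/\epsilon$. Then $N\le2^Dk$. Suppose the conclusion fails.

**Constructing test vectors.** We choose pairs $(v_i,\varphi_i)$ for $i=1,\dots,N$, with $|\varphi_i|=1$. Write $\Phi_i=\sum_{j\le i}\varphi_j\varphi_j^\top$. Let $U_i$ be spanned by the eigenvectors of $\Phi_{i-1}$ with eigenvalue at least $N/(\epsilon k)$. Taking the trace shows that $\dim U_i\le\epsilon k$.

By assumption, some normalized row $v_i$ is at distance more than $\epsilon$ from
$$U_i+D\operatorname{conv}\{0,\pm\varphi_j:j<i\}.$$
Separation gives a unit vector $\varphi_i$ with $\langle\varphi_i,v_i\rangle\ge\epsilon+\langle\varphi_i,y\rangle$ for all $y$ in this set. Since $|v_i|\le1$,
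$$\varphi_i\perp U_i,\qquad\langle\varphi_i,v_i\rangle\ge\epsilon,\qquad|\langle\varphi_i,\varphi_j\rangle|\le1/D\quad(j<i). \tag{10}$$
Each update changes $\Phi_{i-1}$ only on $U_i^\perp$, where its norm is below $N/(\epsilon k)$. By induction, $\|\Phi_N\|\le N/(\epsilon k)+1\le2N/(\epsilon k)$.

We apply Lemma 4.1 to a uniformly random pair $(v_i,\varphi_i)$.

**The linear term.** The matrix $J=\frac1N\sum_iv_i\varphi_i^\top$ satisfies
$$\operatorname{tr}J\ge\epsilon,\qquad\|J\|_{\mathrm{Frob}}^2\le\|\Phi_N\|/N\le2/(\epsilon k).$$
Its singular values sum to at least $\epsilon$. Let $\ell$ of them be at least $\epsilon/(2k)$. These $\ell$ values sum to at least $\epsilon/2$, so Cauchy–Schwarz gives $\ell\ge\epsilon^3k/8$.

Apply restricted invertibility to the projection onto the corresponding left singular vectors. We get a set $\sigma$ of at least $\ell/8$ coordinates with
$$|J^\top z|\ge\frac\epsilon{4k}\sqrt{\ell/k}\,|z|\qquad\text{for all }z\text{ supported on }\sigma .$$
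Let $Z$ consist of the $z\in\{0,\pm1\}^\sigma$ with $|\langle a,z\rangle|\le W\sqrt k$ for every row $a$. Every subset of $\sigma$ is the support of such a vector, so $|Z|\ge2^{|\sigma|}$. Fact 2.5 and Sudakov's inequality give
$$\mathbb E\max_{z\in Z}\langle z,Jg\rangle\ge c\epsilon(\ell/k)^{3/2}\ge c_2\epsilon^6. \tag{11}$$

**The nonlinear term.** Pairs with equal indices contribute at most $e^q/N$. For the other pairs, use (5), (10) and $q\le D$. Since $\mathbb E\langle\varphi,\varphi'\rangle^2=\operatorname{tr}(\Phi_N^2)/N^2\le2/(\epsilon k)$, we obtain
$$\mathbb E\big[\langle v,v'\rangle F(q\langle\varphi,\varphi'\rangle)\big]\le\frac{e^q}N+\frac{q^3}D\cdot\frac2{\epsilon k}\le\frac2k .$$

Every $z\in Z$ has $|z|^2\le k$. Lemma 4.1 therefore gives $3W=c_2\epsilon^6\sqrt q\le W+\sqrt2$, which contradicts $W\ge1$. ∎

## A Missing Proofs in Section 2

*Proof of Fact 2.1.* An edge with label $s$ has effective resistance
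$$\frac1n\sum_{\chi:\lambda(\chi)>0}\frac{2(1-\operatorname{Re}\chi(s))}{\lambda(\chi)} .$$
Terms with $\lambda(\chi)\ge k/2$ are at most $8/k$. The other terms are at most 2. They have $\kappa_S>1/2$, so by (1) there are at most $4n/k$ of them. ∎

*Proof of Fact 2.2.* We have $jM\subseteq H+\phi(jK\cap\mathbb Z^d)$. Take a maximal packing by translates of $K/4$ centred in $jK$. Comparing volumes shows that at most $(4j+1)^d$ translates of $K/2$ cover $jK$. Two lattice points in one translate differ by a point of $K\cap\mathbb Z^d$. So $jM$ is covered by that many translates of $M$. ∎

*Proof of Fact 2.4.* The Balog–Szemerédi–Gowers theorem [TV06] gives $\Gamma'\subseteq\Gamma$ with $|\Gamma'|\ge e^{-O(t)}|\Gamma|$ and $|2\Gamma'|\le K|\Gamma'|$, where $K=e^{O(t)}$.

By [San12, Theorem 1.1], the set $2\Gamma'-2\Gamma'$ contains a proper box progression $Q$ of rank $O(\log^62K)$ and size at least $\exp(-O(\log^72K))|\Gamma'|$. The Plünnecke–Ruzsa inequality gives $|\Gamma'-Q|\le K^5|\Gamma'|$.

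Since $\sum_{x\in\Gamma'-Q}|\Gamma'\cap(x+Q)|=|\Gamma'||Q|$, some term is at least $K^{-5}|Q|$. ∎

*Proof of Fact 2.5.* A Hamming ball of radius $\gamma N$ in $\{0,\pm1\}^N$ has at most $(2e/\gamma)^{\gamma N}$ points. For $\gamma=c^2\epsilon^2$ with $c$ small, this is at most $2^{\epsilon N/2}$. Choose points greedily, discarding the ball around each. The chosen points are pairwise at Euclidean distance at least $\sqrt{\gamma N}$. ∎

## B Examples for Theorem 1.2

**One good partition does not imply structure.** Let $p\equiv3\pmod4$ be a large prime, and let $G=\mathbb F_p^\times\times\mathbb F_p\cong\mathbb Z_{p(p-1)}$. Let $S$ consist of the points $(x,x)$, $x\ne0$, and their inverses. Then $k=2(p-1)$.

Gauss sums give $|\hat1_S(\chi)|\le2\sqrt p$ for nontrivial $\chi$. So the spectral gap is $k-O(\sqrt k)$, and $\mathcal E(S)=O(k^2)$.

Sign $(x,x)$ and its inverse by the Legendre symbol of $x+1$, using $+1$ when $x=-1$. Weil's bound for mixed character sums gives $\|\hat z\|_\infty=O(\sqrt p)$. Hence $\operatorname{err}_S(S)=O(1/\sqrt k)$.

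However, a progression $M$ of rank at most $D$ and size at most $2^Dk$ satisfies $|S\cap M|^4\le\mathcal E(S)|2M|=O_D(k^3)$. For fixed $D$, every $D$-structured subset of $S$ therefore has size $o(k)$.

**The deletion in part (b) is needed.** Let $H$ be a proper subgroup of $\mathbb Z_n$, let $x\notin H$, and put $S=(H\setminus\{0\})\cup\{\pm x\}$. This set is 2-structured. A character that is trivial on $H$ but not at $x$ shows that $\operatorname{err}_S(S)=1$.

**Part (a) can require $\Omega(W^2)$ progressions.** Fix $m$, take distinct primes $p_1,\dots,p_m\in[p,2p]$, and let $p\to\infty$. Let $S$ be the union of the coordinate axes of the cyclic group $\prod_i\mathbb Z_{p_i}$, with 0 removed. Spencer's theorem on each axis gives $\operatorname{her}_S(S)=O(1/\sqrt p)$, so we may take $W=O(\sqrt m)$.

A progression $M$ of rank at most $D$ and size at most $2^Dk$ has $|2M|\le18^Dk$. It can therefore contain more than $\sqrt{18^Dk}$ points of at most one axis. Covering half of $S$ thus requires $D=\Omega(m)$.
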